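# Critical Horizons for Major-Minor Mean Field Game Systems with a Latent Regime

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In the major-minor linear quadratic games of Firoozi, Caines and Jaimungal, the agents filter a latent Markov chain from a common process that the major agent moves by an unobserved control. We construct an example showing how far the existence of equilibria extends in this setting. It has two regimes, a coupling strength $\kappa$, and a share $c$ of the signal that the major agent can move. Strategies are arbitrary path-dependent feedback laws of linear growth, and the major agent has no private randomization.

For a constant regime, bilinear coupling, small $\kappa$ and every population size, we prove that (i) if $c<1/2$, there is a unique Nash equilibrium however long the horizon, (ii) if $c=1/2$, equilibria cease to exist at a horizon of order $\kappa^{-1/2}$, and (iii) if $c>1/2$, they cease to exist at the horizon $\Lambda^{-1}\log(1/\kappa)+O(1)$, where $\Lambda=(8c-1-\sqrt{1+16c})/4$. Beyond these horizons the Riccati and offset equations remain solvable, yet the Nash error of all strategies with a given growth bound stays away from zero, uniformly in the population size. This lower bound survives sufficiently slow regime switching and a small perturbation that makes all cost weights positive semidefinite.

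## 2 Introduction

Mean field game (MFG) theory [1, 2] obtains approximate equilibria of large games from a limiting problem. Games with a major agent were introduced in [3] and treated probabilistically in [4]. Existence results now cover partially observed states [5], nonlinear monotone systems with enough noise [6], and linear quadratic systems without perfect recall under a small-gain condition [7]. Latent Markov factors are studied in [8].

Firoozi, Caines and Jaimungal [9] combine a major agent with a latent chain. They solve Riccati and offset equations driven by the Wonham filter, and assert that the resulting laws are $\epsilon$-Nash in large populations. Their filter runs on the unimpacted common process. A minor agent can recover that process only by subtracting the control that the major agent is *supposed* to use, so a deviation by the major agent also moves the filter. This effect is not accounted for in [9]. It differs from the disclosure problem of [10], where the major agent knows the latent variable and commits to a strategy.

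In economics the effect is called signal jamming [11]. The closest work is that of Cisternas [12], where the latent state is Gaussian. He derives the first-order "ratchet" equation for Markov equilibria, gives sufficient conditions for existence, and characterizes the existence of linear equilibria by a curvature condition. Bhaskar [13] and Bhaskar and Mailath [14] show, in discrete-time contracting, that private beliefs after a deviation can obstruct incentives, in [14] increasingly with the horizon. Nonexistence results appear in [15] for static corrective interventions, and in [16] for linear Gaussian strategies in a Kyle–Back model. To our knowledge, earlier work neither locates a critical horizon for these games nor excludes path-dependent approximate equilibria.

*Problem description:* The major agent stabilizes one component of the common process. The minor agents trade on a second component, and the major agent pays a fraction $\kappa$ of their average profit. Both components are driven by a latent regime $\Gamma=\pm1$. We determine the horizons on which an equilibrium exists when the regime is constant and $\kappa$ is small (Theorem 6). We then carry the lower bounds over to slow switching and to semidefinite weights of the kind used in [9] (Theorem 7).

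*Motivation:* A stabilizing control offsets the estimated regime. When the minor agents remove the supposed control from their observations, they therefore feed their own belief back as evidence. Learning reduces the relative entropy of a mistaken belief at the rate $\frac12\Delta^2$, where $\Delta$ is the error in the posterior mean. The feedback restores it at a rate close to $c\Delta^2$. For $c>1/2$ a very small deviation can thus lock the population into the wrong regime.

*Methodology:* A viscous Burgers equation, the analogue of the ratchet equation of [12], gives a candidate equilibrium. BMO estimates [17] show that it is the only candidate, even approximately. We then decide its optimality, using a relative entropy identity in the spirit of [18] and the ground state of the Pöschl–Teller operator [19].

Section 3 defines the game, Section 4 contains the analysis and the theorems, and Section 5 concludes.

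## 3 A Major-Minor Game System with a Latent Regime

### 3.1 Dynamics: Finite Population

Fix $c\in(0,1)$, $\kappa\in(0,1]$, $T\ge1$ and $\gamma,\lambda\ge0$. Put $\alpha=\sqrt c$ and $\beta=\sqrt{1-c}$. The state $x^i\in\mathbb R^2$ of minor agent $i\in\{1,\dots,N\}$ consists of a position and a trading rate:

$$dx^i_t=(Ax^i_t+Bu^i_t)\,dt+dw^i_t,\qquad A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix}.\tag{1}$$

The major agent has no state of its own. The common process $y=(X,S,Y)\in\mathbb R\times\mathbb R\times\mathbb R^2$ obeys

$$\begin{aligned}dX_t&=(\alpha\Gamma_t+u^0_t)\,dt+dw^X_t,\\ dS_t&=\Gamma_t\,dt+\beta^{-1}dw^S_t,\\ dY_t&=(Ax^{(N)}_t+Bu^{(N)}_t)\,dt+dw^Y_t.\end{aligned}\tag{2}$$

The superscript $(N)$ denotes the average over the minor agents. The latent chain $\Gamma_t\in\{-1,1\}$ has uniform initial law and switches at rate $\lambda$. The Wiener processes are standard, and independent of each other and of $\Gamma$. All states start at zero.

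### 3.2 Control $\sigma$-Fields

A control law of the major agent is a progressively measurable functional of the path $y$. A law of minor agent $i$ is such a functional of $(y,w^i)$. This includes every feedback of $(y,x^i)$ for which (1) has a strong solution. As in [9], the minor agents see everything that the major agent observes.

A law has *gain at most* $L$ if $|u_t|\le L(1+\sup_{\sigma\le t}|z_\sigma|)$, where $z$ is its argument. It is *admissible* if it has finite gain.

The stochastic exponential of a linear-growth functional of a Wiener process is a martingale [20, Cor. 3.5.16]. By Girsanov's theorem, each admissible profile therefore determines a unique distribution of $(\Gamma,y,w^1,\dots,w^N)$, and all profiles of a given game yield equivalent distributions. We identify control laws that agree almost everywhere.

We also allow $N=\infty$. In that case the minor agents share one law, the averages are taken over the argument $w^i$, and a single minor agent's deviation does not affect them.

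### 3.3 Cost Functionals

For a path $x=(x_1,x_2)$, define the trading profit

$$\mathcal P(x)=x_{1,T}S_T-\int_0^TS_t\,(x_{2,t}-x_{1,t})\,dt.\tag{3}$$

The agents minimize

$$J_i=\mathbb E\Big[\tfrac12\int_0^T(u^i_t)^2dt-\mathcal P(x^i)\Big],\tag{4}$$

$$J_0=\mathbb E\Big[\tfrac12X_T^2+\tfrac12\int_0^T\big(X_t^2+(u^0_t)^2\big)dt+\kappa\mathcal P(Y)+\gamma\Big(|Y_T|^2+\int_0^T|Y_t|^2dt\Big)\Big].\tag{5}$$

An agent's *regret* is the supremum of the savings from its admissible unilateral deviations. The *gap* of a profile is the largest regret, so a profile is $\epsilon$-Nash exactly when its gap is at most $\epsilon$. The case $\gamma=\lambda=0$ is called the *base game*.

*Remark 1.* After padding with inert coordinates, (1)–(2) have the form considered in [9], with nondegenerate common noise and a Hurwitz matrix $A$. For every $\gamma>0$, the costs satisfy the convexity conditions of [9, Assumptions 7–8] up to additive constants. Indeed, add to (4) the constant

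$$\tfrac14\,\mathbb E\Big[|x^i_T|^2-2\int_0^T x^{i\top}_t(Ax^i_t+Bu^i_t)\,dt\Big]=T/2 .$$

This makes its weights positive definite in $(x^i,u^i)$. Then add a large multiple of the constant $\mathbb E[S_T^2+\int_0^TS_t^2dt]$ to both costs.

Our bounded latent drift does not satisfy the monotonicity conditions of [9, Assumptions 12, 16]. Those conditions serve to solve the offset equations, which here are linear with bounded forcing and hence always solvable.

## 4 Major-Minor Equilibrium Analysis

We work in the base game until Theorem 7. Unless stated otherwise, $C$ denotes positive constants that depend only on $c$. We write $\|z\|^2=\mathbb E\int_0^T|z_t|^2dt$, $\tau=\tanh$ and $s=\operatorname{sech}$.

### 4.1 Common Process: Filtering

Let $\mathcal F$ be the filtration of $(y,w^1,\dots,w^N)$, and $\mathcal F^y$ that of $y$. Set

$$\theta_t=\alpha\Big(X_t-\int_0^tu^0_\sigma\, d\sigma\Big)+\beta^2S_t=\Gamma t+\alpha w^X_t+\beta w^S_t.\tag{6}$$

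Thus $c$ is the share of the signal's precision that comes from $X$. The likelihood of the observations depends on $\Gamma$ only through $e^{\Gamma\theta_t}$, so $\mathbb E[\Gamma\mid\mathcal F_t]=\tau(\theta_t)$. The innovations

$$W^1=X-\int(u^0+\alpha\tau(\theta))\,dt,\qquad W^2=\beta\Big(S-\int\tau(\theta)\,dt\Big)$$

are independent $\mathcal F$-Wiener processes. Under every profile,

$$d\theta_t=\tau(\theta_t)\,dt+dW_t,\qquad W=\alpha W^1+\beta W^2.\tag{7}$$

In expressions involving processes, functions written without an argument are evaluated at $(t,\theta_t)$. The generator $\mathcal L=\frac12\partial_x^2+\tau\partial_x$ satisfies

$$\mathcal Ls^j=\tfrac12j(j-2)s^j-\tfrac12j(j-1)s^{j+2}.\tag{8}$$

Put $O_t=\int_0^ts^2(\theta_\sigma)\,d\sigma$. For $c\ge1/2$, put

$$k=\frac{1+\sqrt{1+16c}}2\ge2,\qquad \Lambda=\frac{k(k-2)}2=\frac{8c-1-\sqrt{1+16c}}4.\tag{9}$$

**Lemma 1.** *Let $\mathbb E_x$ refer to (7) started at $x$.*

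*(a) $\mathbb E_xO_t\le2$ for all $x$ and $t$.*

*(b) If $c\ge1/2$, then $M_t=e^{2cO_t-\Lambda t}s^k(\theta_t)$ is a martingale. If $c>1/2$, then $\sup_x\mathbb E_xe^{2cO_t}\le Ce^{\Lambda t}$.*

*(c) Let $c\ge1/2$, $\theta_0=0$ and $d\widehat{\mathbb P}=M_T\,d\mathbb P$. Then $\widehat{\mathbb E}O_t\ge t/2$, and $\widehat{\mathbb E}[\tau^2(\theta_t)\mid\mathcal F_{t-1}]\ge1/C$ for $1\le t\le T$.*

*Proof.* (a) The solution of (7) is a mixture of Wiener processes with drifts $\pm1$. Their Green functions are at most one, and $\int_{\mathbb R}s^2=2$.

(b) Since $k(k-1)=4c$, identity (8) gives $(\mathcal L+2cs^2)s^k=\Lambda s^k$. So $M$ is a local martingale, and it is bounded on bounded intervals. If $c>1/2$, then $2cs^2\le\Lambda/2+Cs^k$. Hence $f(t)=\mathbb E_xe^{2cO_t}$ satisfies $f'\le\frac\Lambda2f+Ce^{\Lambda t}$, which gives the bound.

(c) Under $\widehat{\mathbb P}$ the drift of $\theta$ is $-(k-1)\tau$. Itô's formula gives

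$$0\le\widehat{\mathbb E}\log\cosh\theta_t=(k-\tfrac12)\widehat{\mathbb E}O_t-(k-1)t,$$

which proves the first claim. A Wiener increment of size at least $k$ over $[t-1,t]$, directed away from zero, forces $|\theta_t|\ge1$. This proves the second. $\square$

### 4.2 Minor Agent's Regulation Problem

Define the $[0,1]$-valued functions

$$\phi(t)=1-(1+T-t)e^{-(T-t)},\qquad\psi(t)=1-e^{-(T-t)}.\tag{10}$$

**Lemma 2.** *Up to constants that do not depend on the profile,*

$$J_i=\tfrac12\|u^i-\phi\tau\|^2,\tag{11}$$

$$J_0=\mathbb E\int_0^T\big[\tfrac12r^2+\kappa\phi\,u^{(N)}\tau\big]dt,\qquad r=u^0+X+\alpha\psi\tau.\tag{12}$$

*Proof.* Let $\xi_t(u)=\int_0^te^{A(t-\sigma)}Bu_\sigma\, d\sigma$. Its first component is $\int_0^t(t-\sigma)e^{-(t-\sigma)}u_\sigma\, d\sigma$. The processes $x^i-\xi(u^i)$ and $Y-\xi(u^{(N)})$ are centered and independent of $S$, so they do not contribute to $\mathbb E\mathcal P$. Integration by parts and Fubini's theorem give

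$$\mathbb E\mathcal P(\xi(u))=\mathbb E\int_0^T\xi_{1,t}\,dS_t=\mathbb E\int_0^T\phi u\Gamma\,dt=\mathbb E\int_0^T\phi u\tau\,dt.$$

Next apply Itô's formula to $\frac12X^2+\alpha\psi X\Gamma$, using $\psi'=\psi-1$. It shows that the first two terms of (5) contribute

$$\mathbb E\int_0^T\big[\tfrac12(u^0+X)^2+\alpha\psi\Gamma(u^0+X)+c\psi+\tfrac12\big]dt.$$

Replace $\Gamma$ by $\tau(\theta_t)$ and complete the squares. The remaining terms are constants, because the distribution of $\theta$ does not depend on the profile. $\square$

*Remark 2.* If the filter is treated as exogenous, as in [9], the solution is $u^i=\phi\tau$ and $r=0$, for all $\kappa$ and $T$. It would be an exact Nash equilibrium if $\theta$ were announced to the minor agents.

Let $a$ be the major agent's law in a given profile. The minor agents can compute

$$\tilde\theta_t=\alpha\Big(X_t-\int_0^ta_\sigma(y)\,d\sigma\Big)+\beta^2S_t,\tag{13}$$

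which equals $\theta_t$ as long as the major agent does not deviate. By (11), the unique best response of a minor agent is $\phi\tau(\tilde\theta)$. By Jensen's inequality, a profile with gap $\epsilon$ satisfies

$$\|u^{(N)}-\phi\tau(\tilde\theta)\|^2\le2\epsilon.\tag{14}$$

Call a minor agent's law *moderate* if $|u^i_t|\le\phi(t)$, and call a profile moderate if all its minor laws are. Every best response is moderate, and hence so is every Nash equilibrium.

### 4.3 Major Agent's Regulation Problem

Write $b=a+X+\alpha\psi\tau(\tilde\theta)$. When the major agent deviates to $u^0=a+v$, put

$$D=\tilde\theta-\theta=\alpha\int v\,dt,\qquad\Delta=\tau(\tilde\theta)-\tau(\theta).$$

The definitions give

$$r=b+v-\alpha\psi\Delta,\qquad\dot D=c\psi\Delta+\alpha(r-b).\tag{15}$$

The candidate equilibrium comes from the following equation, in which primes denote $x$-derivatives:

$$\partial_tp+\mathcal Lp+c\psi s^2p+c\,pp'+\kappa\phi^2s^2\tau=0,\qquad p(T,\cdot)=0.\tag{16}$$

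**Lemma 3.** *There is $\kappa_0(c)>0$ such that, for $\kappa\le\kappa_0$ and every $T$, equation (16) has a classical solution with $xp(t,x)\ge0$ and $|p|+|p'|+|p''|\le C\kappa s$.*

*Proof.* A contraction in Duhamel's formula gives a unique solution in $C^1_b(\mathbb R)$ near $t=T$. It is classical, and it continues backward as long as its $C^1_b$ norm stays bounded.

Choose $j\in(1,2)$ with $j(j-1)=2c$, and let $\mu=j(2-j)/2$. By (8), $\bar p=2\kappa s^j/\mu$ satisfies $(\mathcal L+c\psi s^2)\bar p\le-\mu\bar p$. For small $\kappa$,

$$|c\bar p\bar p'|+\kappa s^2\le2\bar p^2+\tfrac\mu2\bar p\le\mu\bar p .$$

So $\bar p$ is a supersolution and $-\bar p$ a subsolution, and comparison gives $|p|\le\bar p\le C\kappa s$.

Extend $p,\phi,\psi$ by zero beyond $T$, and regard (16) as a linear equation with the bounded drift $\tau+cp$. The interior $L^q$ estimates, followed by the interior Schauder estimates [21, Ch. IV], apply on unit cylinders. They give $|p'|+|p''|\le C\kappa s$, so the solution is global.

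By uniqueness $p$ is odd in $x$. The maximum principle on $x>0$ then gives its sign. $\square$

Below, $\kappa_0$ is decreased finitely many times, always independently of $T$ and $N$. The candidate profile is

$$a^*_t=-X_t-\alpha\psi(t)\tau(\tilde\theta_t)-\alpha p(t,\tilde\theta_t),\qquad u^{i,*}_t=\phi(t)\tau(\tilde\theta_t).\tag{17}$$

Here $\tilde\theta$ is the pathwise solution of the Lipschitz integral equation obtained by inserting $a^*$ in (13). For this profile, $b$ equals $b^*_t:=-\alpha p(t,\tilde\theta_t)$.

For a function $F$, write $\mathcal RF=F(\tilde\theta)-F(\theta)-F'(\theta)D$.

**Lemma 4.** *For any deviation $u^0$ from (17), put $h=r+\alpha p(t,\theta_t)$. Then*

$$J_0(u^0)-J_0(a^*)=\mathbb E\int_0^T\big[\tfrac12h^2+(\kappa\phi^2\tau+c\psi p)\,\mathcal R\tau+c\,p\,\mathcal Rp\big]dt,\tag{18}$$

$$\dot D=c\psi\Delta+c\big(p(t,\tilde\theta)-p(t,\theta)\big)+\alpha h.\tag{19}$$

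*Proof.* Equation (19) is (15). By (12), the left side of (18) equals

$$\mathbb E\int_0^T\big[\tfrac12h^2-\alpha ph+\kappa\phi^2\tau\Delta\big]dt.$$

The process $p(t,\theta_t)D_t$ vanishes at $t=0$ and $t=T$. Hence (7) and (16) give

$$0=\mathbb E\int_0^T\big[p\dot D-(c\psi s^2p+c\,pp'+\kappa\phi^2s^2\tau)D\big]dt.$$

Add the two expressions and substitute (19). $\square$

### 4.4 Consistency of Approximate Equilibria

The next lemma reduces the study of all profiles to that of (17).

**Lemma 5.** *Let $\kappa\le\kappa_0$ and fix $T$.*

*(a) For any $N$, a Nash equilibrium must equal (17).*

*(b) Suppose that there are moderate profiles, of any population sizes, with arbitrarily small gaps. Then (18) is nonnegative for every deviation $a^*+v$ in which $v$ is a bounded progressively measurable functional of $\tilde\theta$.*

*Proof.* Take a moderate profile with gap $\epsilon$, major law $a$ and distribution $\mathbb P$. Compute $\tilde\theta,W^1,W^2$ with the law $a$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F^y_t]$. All limits below are taken as $\epsilon\to0$ with $c,\kappa,T$ fixed, uniformly over profiles and $N$.

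For bounded $\mathcal F^y$-progressive $v$, the deviation $a+v$ has density

$$Z^v=\mathcal E\Big(\int v\,dW^1-\int\Delta\,dW\Big)$$

on $\mathcal F$. Here $\mathcal E$ is the stochastic exponential and $\Delta=\tau(\tilde\theta)-\tau(\tilde\theta-D)$. For an $\mathcal F^y$-progressive process $z$, define

$$I(z,v)=\mathbb E\Big[Z^v_T\int_0^T\Big(\tfrac12(z+v-\alpha\psi\Delta)^2+\kappa\phi^2\tau(\tilde\theta)\tau(\tilde\theta-D)\Big)dt\Big].\tag{20}$$

The proof of Lemma 4 uses only (7) and (15). Therefore $I(b^*,v)-I(b^*,0)$ equals the right side of (18), computed under $Z^v_T\cdot\mathbb P$.

*Step 1: localization.* Let

$$\nu=T\wedge\inf\Big\{t:\mathbb E_t\int_t^Tb^2d\sigma\ge6\kappa\Big\}.$$

The major agent may follow $a$ until $\nu$ and use $r=0$ afterwards. Since the profile is moderate, its running cost (12) after $\nu$ is then at most $\kappa\phi^2$. By (14) and Lemma 1(a),

$$\epsilon\ge\mathbb E\int_\nu^T\big(\tfrac12b^2-\kappa s^2(\tilde\theta)\big)dt-\kappa\sqrt{2T\epsilon}\ge\kappa\,\mathbb P(\nu<T)-\kappa\sqrt{2T\epsilon}.$$

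Hence $\mathbb P(\nu<T)\to0$.

Let $\|z\|_*^2$ be the least constant that bounds $\mathbb E_t\int_t^Tz^2d\sigma$ for all $t$. The process $\bar b=b\,1_{[0,\nu)}$ satisfies $\|\bar b\|_*^2\le6\kappa$. Lemmas 1(a) and 3 give $\|b^*\|_*\le C\kappa$. We shall use the energy inequalities $\mathbb E(\int_0^Tz^2dt)^n\le n!\,\|z\|_*^{2n}$ [17].

Now let the major agent use $a+v$ until $\nu$ and $r=0$ afterwards. Its cost is at most

$$I(\bar b,v)+\kappa\,\mathbb E\Big[Z^v_T\Big(2T\,1_{\{\nu<T\}}+\int_0^T|u^{(N)}-\phi\tau(\tilde\theta)|\,dt\Big)\Big].$$

The cost of $a$ is at least $I(\bar b,0)-\kappa\sqrt{2T\epsilon}$. If $\int_0^Tv^2dt\le R$, all moments of $Z^v_T$ are bounded in terms of $R$ and $T$. So for each $R$, uniformly over such $v$,

$$I(\bar b,v)\ge I(\bar b,0)-o(1).\tag{21}$$

*Step 2: first variation.* For $z\in\{\bar b,b^*\}$, let $\zeta=(\zeta^1,\zeta^2)$ be the integrand of the projection onto $(W^1,W^2)$ of the martingale

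$$\mathbb E_t\int_0^T\big(\tfrac12z^2+\kappa\phi^2\tau^2(\tilde\theta)\big)d\sigma .$$

Let $\int_0^Tv^2dt\le1$ and $D=\alpha\int v\,dt$. For the deviation $\eta v$ we have $\Delta=\eta s^2(\tilde\theta)D+O(\eta^2)$ pathwise, and

$$Z_T^{\eta v}=1+\eta\Big(\int_0^Tv\,dW^1-\int_0^Ts^2(\tilde\theta)D\,dW\Big)+O(\eta^2)\quad\text{in }L^2 .$$

Both estimates are uniform in $v$. Substitution in (20) and Fubini's theorem give

$$I(z,\eta v)=I(z,0)+\eta\,\mathbb E\int_0^TG(z)\,v\,dt+O(\eta^2),$$

where

$$G_t(z)=z_t+\zeta^1_t-\alpha\,\mathbb E_t\int_t^Ts^2(\tilde\theta)\big[\alpha\zeta^1+\beta\zeta^2+\alpha\psi z+\kappa\phi^2\tau(\tilde\theta)\big]d\sigma.\tag{22}$$

The right side of (18) is $O(\eta^2)$, so $G(b^*)=0$.

By (21), with $\eta$ small and of either sign, $\mathbb E\int_0^TG(\bar b)v\,dt\to0$ uniformly in $v$. Take for $v$ the bounded truncations of $G(\bar b)$, set to zero once $\int_0^tG(\bar b)^2d\sigma$ reaches one. This gives $\mathbb E\min\{1,\int_0^TG(\bar b)^2dt\}\to0$. The energy and Burkholder–Davis–Gundy inequalities bound the second moment of $\int_0^TG(\bar b)^2dt$ uniformly. Hence $\|G(\bar b)\|\to0$.

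*Step 3: stability.* Put $\delta=\bar b-b^*$ and $m=(\bar b+b^*)/2$. Let $\delta\zeta$ be the difference of the two integrands, and write $\|z\|_t^2=\mathbb E\int_t^T|z|^2d\sigma$.

For $V=\int_t^T|m\delta|\,d\sigma$ we have $\|\delta\zeta\|_t^2\le\mathbb EV^2<\infty$. Moreover,

$$\begin{aligned}\mathbb EV^2=\mathbb E\int_t^T|m_\sigma\delta_\sigma|\,\mathbb E_\sigma V\,d\sigma&\le\|\delta\|_t\Big(\mathbb E\int_t^Tm_\sigma^2(\mathbb E_\sigma V)^2d\sigma\Big)^{1/2}\\&\le2\|\delta\|_t\,\|m\|_*\,(\mathbb EV^2)^{1/2}.\end{aligned}$$

For the last inequality, replace $\mathbb E_\sigma V$ by its running maximum, integrate by parts, and apply Doob's inequality. It follows that $\|\delta\zeta\|_t\le C\sqrt\kappa\,\|\delta\|_t$.

Subtract the two instances of (22). For $\kappa\le\kappa_0$ the term $\delta\zeta^1$ is absorbed, and

$$\|\delta\|_t^2\le C\|G(\bar b)\|^2+CT\int_t^T\|\delta\|_\sigma^2\,d\sigma.$$

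Gronwall's inequality gives $\|\bar b-b^*\|\to0$.

If $\epsilon=0$, all error terms vanish, so $\nu=T$ and $b=b^*$. With (11), this proves (a).

For (b), Hölder's inequality gives $I(\bar b,v)-I(b^*,v)\to0$. So (21) yields $I(b^*,v)-I(b^*,0)\ge-o(1)$. When $v$ is a fixed functional of $\tilde\theta$, the left side does not depend on the profile, and it equals (18). $\square$

### 4.5 Nash and $\epsilon$-Nash Equilibria

Define

$$g(T)=\begin{cases}1,&c<1/2,\\ T^2,&c=1/2,\\ e^{\Lambda T},&c>1/2.\end{cases}$$

**Theorem 6.** *Consider the base game with the control laws of Section 3.2. There are positive constants $\kappa_0,C_1,C_2$, depending only on $c$, and an absolute constant $C_3$, such that the following hold for all $1\le N\le\infty$.*

*(i) If $\kappa\le\kappa_0$ and $\kappa g(T)\le C_1$, then (17) is the unique Nash equilibrium.*

*(ii) If $c\ge1/2$, $\kappa\le\kappa_0$ and $\kappa g(T)\ge C_2$, then every moderate profile has gap at least some $\epsilon_0(c,\kappa,T)>0$. In particular, there is no Nash equilibrium.*

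*(iii) If $c\ge1-1/T$ and $\kappa T\ge C_3$, then every moderate profile has gap at least $\kappa T/C_3$, and some moderate profile has gap at most $2\kappa T$.*

For example, when $c=15/16$ the critical horizon is $\frac85\log(1/\kappa)+O(1)$.

*Proof.* **Part (i).** Uniqueness is Lemma 5(a), and the minor agents have no regret in (17). It remains to show that the last two terms of (18) contribute at most $C\kappa g(T)\|h\|^2$ in absolute value. Then (18) is nonnegative once $C_1$ is small.

*Case $c>1/2$.* Put $\chi=\frac12(1-e^{-2|D|})$, which is comparable to $\min\{|D|,1\}$. Since $s(\theta+x)\le e^{|x|}s(\theta)$, we have $|\Delta|\le s^2e^{2|D|}\chi$. Also $|D|\le e^{2|D|}\chi$. So (19) and Lemma 3 give

$$\dot\chi\le(cs^2+C\kappa)\chi+|h|.$$

We may take $C_1\le1$, so that $\kappa T\le1/\Lambda$. Therefore

$$\chi_t\le C\int_0^te^{c(O_t-O_\sigma)}|h_\sigma|\,d\sigma .$$

By Minkowski's inequality, the Markov property and Lemma 1(b),

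$$(\mathbb E\chi_t^2)^{1/2}\le C\int_0^te^{\Lambda(t-\sigma)/2}(\mathbb Eh_\sigma^2)^{1/2}d\sigma\le Ce^{\Lambda t/2}\|h\|.$$

Equation (19) also gives $|\dot D|\le C\chi+|h|$, and hence $\|D\|^2\le Ce^{\Lambda T}\|h\|^2$. The last two terms of (18) are bounded by $C\kappa D^2$, which proves the claim.

*Case $c\le1/2$.* Put

$$\rho=s(\theta)D^2+s(\tilde\theta)\tau^2(D)+\Delta^2 .$$

Every function $F$ with $|F'|+|F''|\le s$ satisfies

$$|\mathcal RF|+|F(\tilde\theta)-F(\theta)|^2\le C\rho.\tag{23}$$

For $|D|\le1$ this is Taylor's theorem. For $|D|>1$, we have $|F'(\theta)D|\le\rho$ and $|F(\tilde\theta)-F(\theta)|\le\pi$. If $\theta$ and $\tilde\theta$ have the same sign, then also $|F(\tilde\theta)-F(\theta)|\le2s(\theta)+2s(\tilde\theta)\le C\rho$. Otherwise $\rho\ge s(\theta)+\tau^2(\theta)\ge1$. This proves (23).

By (8), $\mathcal Ls=-s/2$. The drift of $\tilde\theta$ is $\tau(\tilde\theta)+\dot D-\Delta$. Itô's formula for the nonnegative processes $s(\theta)D^2$ and $s(\tilde\theta)\tau^2(D)$ therefore gives

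$$\tfrac12\mathbb E\int_0^Ts(\theta)D^2dt\le2\,\mathbb E\int_0^Ts(\theta)|D\dot D|\,dt,$$

$$\tfrac12\mathbb E\int_0^Ts(\tilde\theta)\tau^2(D)\,dt\le\mathbb E\int_0^Ts(\tilde\theta)|\tau(D)|\big(3|\dot D|+|\Delta|\big)dt.$$

By the Cauchy–Schwarz inequality, $\mathbb E\int_0^T\rho\,dt\le C(\|\dot D\|^2+\|\Delta\|^2)$.

The relative entropy of the true posterior with respect to the minor agents' posterior is

$$H=\log\cosh\tilde\theta-\log\cosh\theta-D\tau(\theta).$$

Its drift is $\Delta\dot D-\frac12\Delta^2$. Also $H\ge\frac12\Delta^2$, because $\log\cosh$ is convex with a 1-Lipschitz derivative. Writing (19) as $\dot D=c\psi\Delta+q$, we obtain

$$\tfrac12\mathbb E\Delta_t^2+(\tfrac12-c)\,\mathbb E\int_0^t\Delta^2d\sigma\le\|\Delta\|\,\|q\|.$$

Take $t=T$ if $c<1/2$, and integrate over $t$ if $c=1/2$. In both cases $\|\Delta\|^2\le Cg(T)\|q\|^2$. With (23) and Lemma 3, this yields

$$\mathbb E\int_0^T\rho\,dt\le Cg(T)\|q\|^2\le Cg(T)\Big(\kappa^2\,\mathbb E\int_0^T\rho\,dt+\|h\|^2\Big).$$

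For small $C_1$, the first term on the right is absorbed. By (23), the last two terms of (18) are bounded by $C\kappa\rho$, and the claim follows.

**Part (ii).** By Lemma 5(b), it suffices to find a bounded functional $v$ of $\tilde\theta$ that makes (18) negative. We take $C_2\ge g(4)$, so that $T\ge4$. Let $t_1=1$ if $c>1/2$, and $t_1=T$ if $c=1/2$. Define

$$\Phi_t=\exp\Big(c\int_0^t\psi s^2(\theta_\sigma)\,d\sigma\Big),\qquad\ell_t=\Phi_t\,O_{t\wedge t_1},\qquad\theta=\tilde\theta-\eta\ell .$$

Given the path $\tilde\theta$, these relations form a locally Lipschitz differential system for $(\Phi,O)$ with a bounded solution. So $v=\eta\dot\ell/\alpha$ is a bounded functional of $\tilde\theta$. Under this deviation $D=\eta\ell$, and $\theta$ solves (7).

By (19),

$$\alpha h=\eta\big(s^2\Phi\,1_{\{t\le t_1\}}-cp'\ell\big)+O(\eta^2).$$

Let $Q$ be the limit of $2\eta^{-2}$ times (18) as $\eta\to0$. Since $\tau''=-2s^2\tau$,

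$$Q=\mathbb E\int_0^T\Big[\tfrac1c\big(s^2\Phi\,1_{\{t\le t_1\}}-cp'\ell\big)^2+\big(c\,pp''-2s^2\tau(\kappa\phi^2\tau+c\psi p)\big)\ell^2\Big]dt.$$

We have $p\tau\ge0$ and $e^{cO_t-1}\le\Phi_t\le e^{cO_t}$. With the bounds of Lemma 3,

$$Q\le4\,\mathbb E\int_0^{t_1}s^2e^{2cO_t}dt-2\kappa\,\mathbb E\int_0^T\phi^2s^2\tau^2\ell^2dt+C\kappa^2\,\mathbb E\int_0^Ts^2\ell^2dt.$$

For $t\ge1$, the inequality $s^2\ge s^k$ and Lemma 1(c) give

$$\mathbb E[s^2\tau^2\ell_t^2]\ge e^{\Lambda t-2}\,\widehat{\mathbb E}\big[\tau^2(\theta_t)\,O^2_{(t-1)\wedge t_1}\big]\ge C^{-1}e^{\Lambda t}\big((t-1)\wedge t_1\big)^2.$$

Also $\phi\ge1-2/e$ on $[0,T-1]$. The two positive terms are bounded by Lemma 1(b), which for $c=1/2$ gives $\mathbb E[s^2e^{O_t}]=1$. Altogether,

$$Q\le\begin{cases}C-(C^{-1}\kappa-C\kappa^2)\,e^{\Lambda T},&c>1/2,\\ 4T-(C^{-1}\kappa-C\kappa^2)\,T^3,&c=1/2.\end{cases}$$

Thus $Q<0$ when $\kappa_0$ is small and $C_2$ is large, and (18) is negative for small $\eta$.

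**Part (iii).** In this part all constants are absolute. The profile (17) with $p$ replaced by zero has gap at most $2\kappa T$, by (11) and (12).

For the lower bound we may assume $T\ge10$, so that $c\ge3/4$. Take a moderate profile with gap $\epsilon$. By (14) and Lemma 1(a), its cost (12) is at least

$$\tfrac12\|b\|^2+\kappa\int_0^T\phi^2dt-2\kappa-\kappa\sqrt{2T\epsilon}.\tag{24}$$

The deviation $r=0$ costs at most $\kappa\int_0^T\phi^2dt$. Hence $\|b\|^2\le C(1+\epsilon+\sqrt{\kappa T\epsilon})$.

Define $v=\dot D/\alpha$ by the equation $\dot D=12\cdot1_{[0,1]}+c\Delta$. Then

$$Z^v=\mathcal E\Big(\frac{12}\alpha W^1_{\cdot\wedge1}-\beta\int\Delta\,dW^2\Big),\qquad r=b+\frac{12}\alpha1_{[0,1]}+\alpha(1-\psi)\Delta.$$

So $\int_0^T(r-b)^2dt\le C$. Since $\beta^2T\le1$, also $\mathbb E(Z^v_T)^2\le C$.

By (6), the event

$$\Omega_0=\{|\theta_t+t|\le1+t/4\ \text{ for all }t\le T\}$$

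has probability at least an absolute constant $\pi_0>0$ under this deviation. The process $D$ is nondecreasing, and $D_1\ge12$. On $\Omega_0$ we thus have $\tilde\theta_6\ge7/2$, and $\theta_t\le-7/2$ for $t\ge6$. After time $6$, as long as $\tilde\theta_t\ge3$, we have $\dot D\ge\frac32\tanh3>\frac54$, and so

$$\tilde\theta_t\ge12+\tfrac54(t-6)-1-\tfrac54t=\tfrac72 .$$

Therefore $\tau(\tilde\theta)\tau(\theta)\le0$ on $\Omega_0$ throughout $[6,T]$.

Let the major agent use $a+v$ until $Z^v$ reaches a level $K$, and $r=0$ afterwards. Under the deviation, this level is reached with probability at most $\mathbb E(Z^v_T)^2/K$. Choose an absolute $K$ for which this is at most $\pi_0/2$. The cost of the deviation is then at most

$$K\|b\|^2+C+\kappa\int_0^T\phi^2dt-\frac{\pi_0}2\kappa\int_6^T\phi^2dt+K\kappa\sqrt{2T\epsilon}.$$

Compare this with (24), using $\int_6^T\phi^2dt\ge T-10$. We obtain $\kappa T\le C(1+\epsilon+\sqrt{\kappa T\epsilon})$. For large $C_3$, this forces $\epsilon\ge\kappa T/C_3$. $\square$

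We now allow switching, the semidefinite weights of Remark 1, and minor laws that need not be moderate.

**Theorem 7.** *Fix $(c,\kappa,T)$ as in Theorem 6(ii) or (iii), and let $\epsilon_0$ be the lower bound given there. There is $\delta_0>0$ such that the following hold for all $\gamma,\lambda\in[0,\delta_0]$.*

*(i) For every $N\le\infty$, every moderate profile has gap at least $\epsilon_0/4$, and there is no Nash equilibrium.*

*(ii) For every $L$, the gaps of all profiles whose laws have gain at most $L$ are bounded away from zero, uniformly in $N$. In particular, no fixed pair of admissible major and minor laws is $\epsilon_N$-Nash with $\epsilon_N\to0$.*

*If instead $(c,\kappa,T)$ is as in Theorem 6(i), then (17) has gap $O(\gamma+\lambda)$ as $\gamma,\lambda\to0$, uniformly in $N$.*

*Proof.* Constants may now depend on $c,\kappa,T$, and in Part (ii) on $L$, but never on $N$.

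For $\lambda>0$, the proof of (11) holds with $\phi\tau$ replaced by

$$\mathbb E[\Gamma_t\mid\mathcal F_t]\int_0^{T-t}\sigma e^{-(1+2\lambda)\sigma}d\sigma .$$

The filter is a functional of the path $\theta$, whose distribution does not depend on the profile. So a minor agent's best response is still moderate, and its regret is half its squared distance from that response.

**Part (i).** Call a major law *$R$-limited* if $\int_0^T(u^0+X)^2dt\le R$ on every path. In the base game, against moderate minor laws, the law $r=0$ has cost (12) at most $\kappa T$. Any law that does at least as well satisfies $\|r\|^2\le4\kappa T$. Switching it to $r=0$ when $\int r^2dt$ reaches $R'$ adds at most $8\kappa^2T^2/R'$ to its cost, and makes it $(2R'+2T)$-limited.

Hence there is a fixed $R$ with the following property. In every moderate profile of the base game, either a minor agent saves $\epsilon_0$ by a moderate law, or the major agent saves $\epsilon_0/2$ by an $R$-limited law.

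Let $J^{\gamma,\lambda}$ denote the full costs (4)–(5), and let the minor laws be moderate. With probability $e^{-\lambda T}$ there is no switch, and conditionally on this event the system has its base distribution. Conditionally on any path of $\Gamma$, the minor costs and the terms of (5) involving $Y$ have bounded expectations. The remaining terms of (5) are nonnegative, and they have bounded conditional expectations when the major law is $R$-limited. Therefore

$$J_0^{\gamma,\lambda}\ge e^{-\lambda T}J_0^{0,0}-C\lambda\tag{25}$$

for every major law. For the minor agents' costs, and for the cost of an $R$-limited major law, we also have

$$|J^{0,0}|\le C,\qquad|J^{\gamma,\lambda}-J^{0,0}|\le C(\gamma+\lambda).\tag{26}$$

So the same deviations still save $\epsilon_0/4$ when $\delta_0$ is small. Nash equilibria are moderate, so none exists.

Estimates (25)–(26) also prove the last assertion of the theorem, since $a^*$ is $R$-limited for some $R$.

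**Part (ii).** Suppose that profiles of gain at most $L$, with major laws $a$, have gaps $\epsilon\to0$. Clip each minor law to $[-\phi,\phi]$, call the result $\bar u^i$, and put

$$U=\int_0^T|u^{(N)}-\bar u^{(N)}|^2dt .$$

Best responses are moderate, so $\mathbb EU\le2\epsilon$.

Let $u^0$ be either $a$ or an $R$-limited law. By Gronwall's inequality, all moments of $\sup_t|y_t|$, of $U$ and of the major agent's realized cost are uniformly bounded, with either the original or the clipped minor laws.

Against the original minor laws, the distribution under $u^0$ has relative entropy $\frac12\|u^0-a\|^2\le C$ with respect to the distribution under $a$. Thus $U\to0$ in probability under $u^0$, and hence in mean. Clipping changes only the drift of $Y$, by a term whose squared $L^2(0,T)$ norm is at most $CU$. By Girsanov's theorem and Pinsker's inequality, it changes the distribution of $(\Gamma,y,w^1,\dots,w^N)$ by $o(1)$ in total variation.

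Consequently, clipping changes $J_0(u^0)$ by $o(1)$, uniformly over these $u^0$. It also brings each minor law pointwise closer to the best response, at a bounded distance, so the minor regrets in the clipped profile tend to zero. The clipped profile is moderate, but for small $\epsilon$ none of the deviations of Part (i) saves $\epsilon_0/4$. This is a contradiction. $\square$

## 5 Conclusions

When a major agent's unobserved control acts on the process from which a latent regime is filtered, convex costs and solvable Riccati and offset equations do not ensure that an equilibrium exists. In the base game, weak coupling preserves a unique equilibrium on all horizons exactly when the major agent moves less than half of the signal. Above one half, the equilibrium lasts only for a time logarithmic in the inverse coupling. Beyond that time, no choice of fixed admissible laws recovers the $\epsilon$-Nash conclusion of [9].

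Two questions are not settled here. The first is whether private randomization by the major agent restores existence. The second is the location of the critical horizon when $\gamma$ and $\lambda$ stay fixed as $\kappa\to0$.
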